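# Particle Complexity of the Derivative-Free Fisher–Rao Particle Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many particles the derivative-free Gaussian Fisher–Rao particle flow needs in dimension $n$. The particles are drawn once, in $N$ symmetric pairs, and are never resampled. Under linear Gaussian assumptions, we show that the flow degenerates for highly informative measurements exactly when an ellipsoid passes through its particles. Degeneracy therefore has a sharp threshold at $N\sim n^2/4$. For nonlinear problems that are well conditioned in some unknown linear coordinates, $\widetilde O(n^2)$ pairs still prevent degeneracy. With $\widetilde O(n^3/\varepsilon)$ pairs, the flow converges globally to a Gaussian whose Kullback–Leibler divergence from the posterior is within $\varepsilon$ of the minimum. Its Euler discretization reaches this accuracy in logarithmically many steps. The informativeness of the measurement enters these counts only through logarithms. Finally, we prove that every derivative-free method needs $\Omega(n^3/\varepsilon)$ density evaluations at inverse-polynomial accuracy, so the flow is optimal up to logarithmic factors. With Gauss–Hermite particles, the same accuracy requires $(cn/\varepsilon)^{n/4}$ particles in the worst case.

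**Keywords:** Particle Flow, Particle Degeneracy, Fisher–Rao Gradient Flow, Variational Inference, Ellipsoid Fitting

## 1 Introduction

This work asks whether particle flow removes particle degeneracy, and at what cost. The setting is a Bayesian update, in which a prior $p(x)$ on $\mathbb R^n$ and a likelihood $p(z|x)$ determine a posterior $p(x|z)$. Reweighting prior samples can require exponentially many particles in $n$, and the requirement grows as the measurement becomes more precise (Bickel et al., 2008). Particle flow was introduced to avoid this by moving the particles (Daum and Huang, 2007; Daum et al., 2010).

Yi, Cortés and Atanasov (2025) identified the exact Daum–Huang flow with a Gaussian Fisher–Rao gradient flow, and derived from this an algorithm for nonlinear problems. Their algorithm evaluates only the joint density, with no derivatives. It evaluates this density at the same particles that it transports.

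The theory of the exact gradient flow does not cover this algorithm. Its sampling errors persist instead of averaging out, and they influence where the particles go next. Its velocity is also not computed from the gradient of the sample-average objective, so descent is not automatic. The Gauss–Hermite rule proposed for the particles has exponentially many nodes. We show that polynomially many random particles suffice, and we find the exponents.

### 1.1 Related Work

**Fisher–Rao Flows.** Chen et al. (2023) study the exact Gaussian flow and its affine invariance. The closest convergence results are those of Lai and Chen (2026). They obtain rates in terms of the affine-invariant condition number used here, with exact expectations or with fresh samples of gradients and Hessians. We follow their strategy of combining covariance bounds with gradient domination.

**Derivative-Free Inference.** Estimators that use only density values appear in Salimans and Knowles (2013), Ranganath et al. (2014) and Barfoot et al. (2020). Che et al. (2026) analyze a derivative-free natural gradient method for Gaussian targets. We know of no earlier global guarantee for transported derivative-free particles and non-Gaussian targets.

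**Fixed Samples.** Galy-Fajou et al. (2021), Giordano et al. (2024) and Burroni et al. (2024) also keep one set of samples throughout. They use gradients of the target to decrease a sample-average objective.

**Evaluation Complexity.** For well-conditioned targets, $\widetilde O(n^2/\varepsilon)$ gradients or $\widetilde O(n/\varepsilon)$ Hessians at fresh samples suffice for Gaussian variational inference (Domke et al., 2023; Diao et al., 2023; Kim et al., 2026). Finite differences turn these bounds into $\widetilde O(n^3/\varepsilon)$ values, and our lower bound shows that this cannot be improved. Park et al. (2026) prove a complementary lower bound in the condition number.

**Ellipsoid Fitting.** Saunderson et al. (2013) conjectured that a centered ellipsoid passes through $N$ Gaussian points up to $N\sim n^2/4$. The conjecture was proved by Misiakiewicz and Wen (2026) and de la Cerda et al. (2026); see also Koehler and Sohn (2026). The matrix flow that links it to degeneracy is of the type studied by Gunasekar et al. (2017) and Sarao Mannelli et al. (2020).

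### 1.2 Paper Contributions and Organization

Our main contribution is a finite-particle theory of the derivative-free Gaussian flow. The table summarizes it for a fixed condition number.

| Goal | Problem class | Number of pairs | Result |
|---|---|---|---|
| No degeneracy | linear Gaussian | sharp threshold $n^2/4$ | Theorem 3, Corollary 4 |
| Exact posterior | linear Gaussian | $n(n+1)/2+1$, necessary and sufficient | Proposition 5 |
| No degeneracy | nonlinear | $\widetilde O(n^2)$ | Theorem 6 |
| $\varepsilon$-optimal Gaussian | nonlinear | $\widetilde O(n^3/\varepsilon)$, with a matching lower bound on evaluations | Theorems 8 and 9 |

Section 2 defines the flow. Sections 3 and 4 treat degeneracy for linear and nonlinear measurements. Section 5 proves global convergence, and Section 6 proves the lower bounds.

**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The positive and negative parts of $y$ are $y_\pm\ge0$. Unless stated otherwise, $\mathbb E$ refers to $\xi\sim\mathcal N(0,I_n)$, and $\|f\|_2^2=\mathbb Ef^2$. The constants $c,C>0$ may change from line to line and are absolute unless stated otherwise.

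## 2 Background

### 2.1 Gaussian Variational Inference

Let $U(x)=-\log p(x,z)$.

**Assumption 1 (Bounded Nonlinearity).** The potential $U$ is $C^2$, and $\Lambda\preceq\nabla^2U\preceq\kappa\Lambda$ for some $\Lambda\succ0$ and $\kappa\ge1$.

The algorithm is not given $\Lambda$. Every linear Gaussian problem has $\kappa=1$. A Gaussian prior with negative log-likelihood $\sum_j\varphi_j(h_j^\top x)$ satisfies the assumption if $0<c_j\le\varphi_j''\le\kappa c_j$, however large the $c_j$ are.

For $\Sigma=LL^\top$, let $F(\mu,L)=D_{KL}(\mathcal N(\mu,\Sigma)\,\|\,p(\cdot|z))$. Up to a constant, $F=\mathbb EU(\mu+L\xi)-\log|\det L|$. This function is strongly convex in $(\mu,\Sigma^{1/2})$, so there is a unique optimal Gaussian $\mathcal N(\mu_*,\Sigma_*)$. We measure accuracy by the gap $\Delta=F-\min F$.

**Assumption 2 (Informativeness).** For some $R\ge3$, the initial Gaussian satisfies $\Delta_0\le R$ and $R^{-1}\Lambda^{-1}\preceq\Sigma_0\preceq R\Lambda^{-1}$.

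Define
$$u(\xi)=U(\mu+L\xi),\qquad v(\xi)=u(\xi)-\tfrac12|\xi|^2,\qquad \mathcal Sf=\big(\operatorname{Cov}(\xi,f),\operatorname{Cov}(\xi\xi^\top,f)\big).$$
Up to a constant, $v$ is the log-ratio of the variational and joint densities. By Stein's identity,
$$g=(b,B):=\mathcal Sv=(\mathbb E\nabla u,\ \mathbb E\nabla^2u-I).$$
We give pairs the Fisher–Rao norm $|(b,B)|^2=|b|^2+\frac12\|B\|_F^2$. For a pair $a=(m,A)$, set $P_a=m^\top\xi+\frac12(\xi^\top A\xi-\operatorname{tr}A)$. Then $\langle a,\mathcal Sf\rangle=\operatorname{Cov}(P_a,f)$ and $\|P_a\|_2=|a|$.

Let $M=L^\top\Lambda L$, with largest eigenvalue $s$ and smallest eigenvalue $\sigma$. Assumption 1 gives
$$M\preceq\nabla^2u\preceq\kappa M,\qquad M-I\preceq B\preceq\kappa M-I.\tag{1}$$

The change of variables $x\mapsto\Lambda^{1/2}(x-\mu_*)$ preserves $g$, $M$ and $\Delta$. In these *normalized coordinates*, $\Lambda=I$ and $\mu_*=0$. Since $g=0$ at the optimum, we also have $\Sigma_*\preceq I$ and $|\nabla U(x)|\le\kappa(\sqrt n+|x|)$.

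**Lemma 1 (Expansion of the KL Divergence).** *In normalized coordinates, let $A$ be symmetric with $I+A\succ0$, and set*
$$\mathcal R=F(\mu+Lm,L(I+A))-F(\mu,L)-b^\top m-\langle B,A\rangle .$$
*Then $\mathcal R\ge\frac12(|Lm|^2+\|LA\|_F^2)$. If $\|A\|\le\frac12$, then also $\mathcal R\le\frac{\kappa s}2(|m|^2+\|A\|_F^2)+\|A\|_F^2$. Consequently,*
$$\tfrac12|\mu|^2\le\Delta\le|g|^2/\sigma.\tag{2}$$

**Proof.** Expand $\mathbb Eu(\xi+m+A\xi)$ to second order using (1). The quantity $\operatorname{tr}A-\log\det(I+A)$ is nonnegative, and it is at most $\|A\|_F^2$ when $\|A\|\le\frac12$. This gives both bounds on $\mathcal R$.

Every Gaussian is reached by some $(m,A)$. Applying the lower bound at the optimum gives the left side of (2). Minimizing it over $(m,A)$ gives the right side. ∎

### 2.2 The Derivative-Free Particle Flow

Draw $\xi_1,\dots,\xi_N$ independently from $\mathcal N(0,I)$. Let $\widehat{\mathbb E}$ denote the average over the $2N$ points $\pm\xi_i$, and define $\widehat{\operatorname{Cov}}$ and $\widehat{\mathcal S}$ accordingly. The particles are $\mu_t\pm L_t\xi_i$, where
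$$\dot\mu=-L\hat b,\qquad\dot L=-\tfrac12L\hat B,\qquad\hat g=(\hat b,\hat B):=\widehat{\mathcal S}v.\tag{3}$$

This is the flow in Section 6 of Yi et al. (2025), with the centering of their Appendix C. Our only additional choice is to draw the particles in symmetric pairs. As a result, odd functions do not contribute to $\hat B$, and even functions do not contribute to $\hat b$.

The flow commutes with affine changes of variables and keeps $L$ invertible. Along it, $\dot F=-\langle g,\hat g\rangle$. Algorithm 1 is its explicit Euler scheme, with a step normalization similar to that of Che et al. (2026).

> **Algorithm 1: Derivative-Free Flow with Transported Particles**
>
> **Require:** $(\mu_0,L_0)$, points $\xi_1,\dots,\xi_N$, step parameter $h_0$, number of steps $J$.
>
> Repeat $J$ times:
> 1. Evaluate $U$ at the particles $\mu\pm L\xi_i$ and form $(\hat b,\hat B)$.
> 2. Set $h=h_0/(1+\|\hat B\|)$.
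> 3. Set $\mu\leftarrow\mu-hL\hat b$ and $L\leftarrow L(I-\frac h2\hat B)$.
>
> **Output:** the particles and $\mathcal N(\mu,LL^\top)$.

### 2.3 Concentration Tools

Fix a failure probability $\zeta\in(0,1)$, and set
$$\ell=\log(n\kappa RN/\zeta),\qquad\rho=\sqrt n+4\sqrt\ell.$$
We use Gaussian concentration for Lipschitz functions, the Gaussian Poincaré inequality, and Bernstein's inequality (Boucheron et al., 2013). We need the last in the following form. If $\mathbb P(|X|>Kr)\le2e^{-r}$ for all $r>0$, and $\nu\le N$, then
$$|\widehat{\mathbb E}X-\mathbb EX|\le CK\sqrt{\nu/N}\quad\text{with probability at least }1-4e^{-\nu}.\tag{4}$$
Here and below, we apply such bounds separately to the samples $\{\xi_i\}$ and $\{-\xi_i\}$. A polynomial $P$ of degree at most two satisfies the tail condition with $K=C\|P\|_2$.

**Lemma 2 (Regularity of the Particles).** *If $N\ge Cn^2\ell^3$, then with probability at least $1-\zeta/2$, every $|\xi_i|\le\rho$, and $\widehat{\mathbb E}P^2\le8\,\mathbb EP^2$ for every polynomial $P$ of degree at most two.*

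**Proof.** The first claim follows from $\mathbb P(|\xi|>\rho)\le e^{-8\ell}$.

Let $\phi(\xi)$ list an orthonormal basis of these polynomials. The matrices $\phi(\xi_i)\phi(\xi_i)^\top\mathbf 1_{|\xi_i|\le\rho}$ have mean at most $I$ and norm at most $C\rho^4\le Cn^2\ell^2$. By the matrix Chernoff inequality (Tropp, 2012), their sum has norm above $8N$ with probability at most $Cn^2e^{-cN/(n^2\ell^2)}$. Replacing $P(\xi)$ by $P(-\xi)$ covers the reflected points. ∎

Call a family $\{f_\alpha\}$ *tame* if $\alpha$ ranges over a subset of a ball of radius $e^{C\ell}$ in $\mathbb R^{4n^2}$, and
$$|f_\alpha(\xi)-f_{\alpha'}(\xi)|\le e^{C\ell}|\alpha-\alpha'|(1+|\xi|^2).$$
For every fixed $C'$, a tame family contains a net of $\exp(O(n^2\ell))$ members that approximates each member to within $e^{-C'\ell}(1+|\xi|^2)$. Taking $\nu=Cn^2\ell$ in (4) permits a union bound over this net.

## 3 Particle Degeneracy as Ellipsoid Fitting

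We begin with linear Gaussian problems, where degeneracy can be characterized exactly. The flow starts at the prior $\mathcal N(\mu_0,L_0L_0^\top)$, and the likelihood is $\mathcal N(Hx,\lambda^{-1}I)$. The posterior precision is $\Lambda=\Sigma_0^{-1}+\lambda H^\top H$. In this section, constants may depend on the prior, on $H$ and on the points $\xi_i$, but not on $\lambda$ or $t$.

On symmetric matrices, define
$$G(A)=\tfrac12\widehat{\operatorname{Cov}}(\xi\xi^\top,\xi^\top A\xi).$$
This operator is self-adjoint and positive semidefinite. Its kernel consists of the $A$ for which $\xi_i^\top A\xi_i$ does not depend on $i$. We say that the points *admit an ellipsoid fit* if $\ker G$ contains a nonzero positive semidefinite matrix.

Since $v$ is quadratic,
$$\hat b=\widehat{\mathbb E}[\xi\xi^\top]\,b,\qquad\hat B=G(M-I),\qquad\dot M=-\tfrac12(\hat BM+M\hat B).\tag{5}$$
Hence $F$ and $\Phi(M)=\operatorname{tr}M-\log\det M$ are nonincreasing, and the flow exists for all time.

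When $H$ has rank $n$, the posterior covariance has order $1/\lambda$. The next result says when the particles contract accordingly.

**Theorem 3 (Degeneracy is Equivalent to an Ellipsoid Fit).** *Fix any points $\xi_1,\dots,\xi_N$, any Gaussian prior, and any $H$ of rank $n$.*

1. *If the points admit no ellipsoid fit, then $\operatorname{tr}\Sigma_t\le C(1+1/t)/\lambda$ for all $t,\lambda>0$.*
2. *If they admit one, there is $c>0$ such that $\liminf_{\lambda\to\infty}\operatorname{tr}\Sigma_t\ge c$ for every $t>0$.*

**Proof.** In the first case, compactness gives $\langle M,G(M)\rangle\ge c(\operatorname{tr}M)^2$ for all $M\succeq0$. By (5),
$$\tfrac{d}{dt}\operatorname{tr}M\le-c(\operatorname{tr}M)^2+C\operatorname{tr}M.$$
Thus $\operatorname{tr}(\Lambda\Sigma_t)=\operatorname{tr}M_t\le C(1+1/t)$ for every initial value. The claim follows from $\Lambda\succeq c\lambda I$.

In the second case, let $S\succeq0$ be a nonzero element of $\ker G$. Set
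$$W=\lambda^{-1/2}\Lambda^{1/2}L,\qquad\tau=\lambda t,\qquad f(W)=\tfrac18\langle W^\top W,G(W^\top W)\rangle.$$
Then (3) becomes
$$\frac{dW}{d\tau}=-\nabla f(W)+\frac1{2\lambda}WG(I),\qquad\nabla f(W)=\tfrac12WG(W^\top W).\tag{6}$$
As $\lambda\to\infty$, the initial value tends to the invertible matrix $(H^\top H)^{1/2}L_0$. It suffices to bound $\|W(\lambda t)\|_F$ from below.

We use two theorems of Łojasiewicz (1984). First, gradient trajectories of a real-analytic function on a sphere converge. Second, on a compact set, a real-analytic $f$ satisfies
$$\|\nabla f\|_F\ge c|f|^\theta\quad\text{whenever }|f|\le\epsilon_0,\tag{7}$$
for some $\theta\in(\frac12,1)$ and $\epsilon_0>0$.

*Step 1: the limit flow does not reach zero.* Consider $dW/d\tau=-\nabla f(W)$ from the limiting initial value. Put $Y=W/\|W\|_F$ and $dr=\|W\|_F^2\,d\tau$. Since $f$ is quartic, $\|W\|_F^2\ge c/(1+\tau)$, so $r\to\infty$. In the time $r$, the matrix $Y$ follows the gradient flow of $f$ on the unit sphere, and
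$$\frac{d}{dr}\log\|W\|_F^2=-8f(Y),\qquad\frac{dW}{dr}=-\tfrac12WK,\qquad K=G(Y^\top Y).\tag{8}$$
Thus $Y\to Y_\infty$ and $K\to K_\infty$. Because $\langle K_\infty,S\rangle=0$, the matrix $K_\infty$ has a nonpositive eigenvalue.

Take $\epsilon>0$ that is not an eigenvalue of $K_\infty$. For a fixed vector $a\neq0$, the vector $y=W^\top a$ solves $dy/dr=-Ky/2$. Put $\bar y=y/|y|$ and $\varrho=\bar y^\top K_\infty\bar y$. Then
$$\frac{d\varrho}{dr}=-|(K_\infty-\varrho I)\bar y|^2-\big\langle(K_\infty-\varrho I)\bar y,(K-K_\infty)\bar y\big\rangle.$$
For $r$ beyond some $r_0$, this is negative whenever $\varrho=\epsilon$. Since $W(r_0)$ is invertible, we can choose $a$ with $\varrho(r_0)\le0$. Then $\varrho\le\epsilon$ from $r_0$ on, and $\frac d{dr}\log|y|^2\ge-\epsilon-o(1)$.

Comparison with (8) gives $8f(Y_\infty)\le\epsilon$, and so $f(Y_\infty)=0$. By (7) on the sphere, eventually $df(Y)/dr\le-cf(Y)^{2\theta}$. Since $\theta<1$, this implies $\int f(Y)\,dr<\infty$. Therefore $\|W\|_F^2$ decreases to a limit $3c_*>0$, while $f(W)\to0$.

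*Step 2: finite $\lambda$.* We have $\frac12\operatorname{tr}M_t\le\Phi(M_t)\le\operatorname{tr}M_0$. Hence, for $\lambda\ge1$, the solutions of (6) stay in a fixed ball. Apply (7) on that ball and fix a small $\epsilon_1<\epsilon_0$. By Step 1 and continuous dependence, there is a $\tau_1$ such that, for all large $\lambda$,
$$\|W(\tau_1)\|_F^2\ge2c_*,\qquad f(W(\tau_1))\le\epsilon_1.$$

Equation (6) gives $df/d\tau\le-\frac12\|\nabla f\|_F^2+C\lambda^{-2}$. So $df/d\tau\le-cf^{2\theta}$ whenever $C\lambda^{-1/\theta}\le f\le\epsilon_0$. It follows that
$$\int_{\tau_1}^{\lambda t}f\,d\tau\le C\epsilon_1^{2-2\theta}+Ct\lambda^{1-1/\theta}.$$
The Cauchy–Schwarz inequality for the form $G$ gives
$$\frac d{d\tau}\|W\|_F^2=-8f+\lambda^{-1}\langle G(I),W^\top W\rangle\ge-9f-C\lambda^{-2}.$$
Integrate and let $\lambda\to\infty$. For small $\epsilon_1$, we obtain $\liminf\|W(\lambda t)\|_F^2\ge2c_*-C\epsilon_1^{2-2\theta}\ge c_*$. ∎

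In the second case the particles remain spread out even as the measurement determines the state exactly. This happens for every full-rank sensor.

The ellipsoid fitting theorem (Misiakiewicz and Wen, 2026; de la Cerda et al., 2026) concerns independent standard Gaussian points with $N/n^2\to\alpha$. It states that the probability that some $S\succeq0$ satisfies $\xi_i^\top S\xi_i=1$ for all $i$ tends to $1$ if $\alpha<\frac14$, and to $0$ if $\alpha>\frac14$. When the points span $\mathbb R^n$, this event is the same as our ellipsoid fit.

**Corollary 4 (Sharp Degeneracy Threshold).** *Let $N/n^2\to\alpha>0$. With probability tending to one, the second case of Theorem 3 holds if $\alpha<\frac14$, and the first holds if $\alpha>\frac14$.*

Exact recovery requires twice as many pairs.

**Proposition 5 (Exact Recovery).** *The flow converges to the posterior in every linear Gaussian problem if and only if $\ker G=\{0\}$. Almost surely, this holds if and only if $N\ge n(n+1)/2+1$.*

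**Proof.** Suppose $\ker G=\{0\}$. Then the points span $\mathbb R^n$. By (5), $\dot F<0$ unless $b=0$ and $M=I$. The sublevel sets of $F$ are compact, so LaSalle's principle gives convergence to the posterior.

Otherwise, let $\Pi$ be the projector onto $\ker G$, and choose $E\succ0$ with $\Pi E\ne0$. Take a measurement with $M_0=I+\epsilon E$ for a small $\epsilon$, and put $X=M-I$. Monotonicity of $\Phi$ gives $X=O(\epsilon)$ for all time. By (5),
$$\dot X=-G(X)+O(\epsilon\|X-\Pi X\|_F).$$
Thus $X-\Pi X$ decays exponentially, and $\Pi X$ moves by $O(\epsilon^2)$ in total. So $X$ does not tend to zero.

Finally, the monomials $1$ and $\xi^{(j)}\xi^{(k)}$, $j\le k$, are linearly independent. Hence the map $(A,c)\mapsto(\xi_i^\top A\xi_i-c)_{i\le N}$ almost surely has maximal rank. ∎

## 4 Absence of Degeneracy for Nonlinear Measurements

We now show that nearly quadratically many particles also suffice for nonlinear problems. The difficulty is that the values of $U$ have only exponential tails, and the flow can adapt about $n^2$ parameters to the sample.

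We control these tails by an inequality of Paouris and Valettas (2018). For every nonconstant convex $f\in L^2$,
$$\mathbb P\big(f\le\mathbb Ef-r\sqrt{\operatorname{Var}f}\big)\le e^{-cr^2},\qquad r>1.\tag{9}$$

**Theorem 6 (Contraction to the Posterior Scale).** *Let Assumption 1 hold, and let $N\ge C\kappa^2n^2\ell^3$. With probability at least $1-\zeta$, for every initialization satisfying Assumption 2, the flow (3) exists on $[0,R]$ and*
$$\operatorname{tr}(\Lambda\Sigma_t)\le(16+4/t)\,n,\qquad0<t\le R.$$

**Proof.** Work in normalized coordinates and on the event of Lemma 2. Let $\Theta$ be the set where $|\mu|,\|L\|\le e^{C_1\ell}$, with $C_1$ fixed at the end. For $(\mu,L)\in\Theta$ with $\|M\|_F\ge1$, define the tame families
$$X=\frac{\xi^\top M\xi-\operatorname{tr}M}{\|M\|_F},\qquad Y=\frac{u-\mathbb Eu-b^\top\xi}{\|M\|_F},\qquad Z=\frac\kappa2X-Y.$$

*Step 1: $\widehat{\operatorname{Cov}}(X,Y)\ge\frac12$ uniformly.* By (1),
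$$\mathbb EXY=\langle M,\mathbb E\nabla^2u\rangle/\|M\|_F^2\ge1.$$
Both $Y$ and $Z$ are convex, with zero mean and zero mean gradient. Their Hessians have Frobenius norm at most $\kappa$. Two applications of the Poincaré inequality bound their variances by $\kappa^2$. By (9), $Y_-/\kappa$ and $Z_-/\kappa$ have Gaussian tails. Since $Y\le\kappa X/2+Z_-$, the variable $Y/\kappa$ has exponential tails.

Let $\bar Y$ be $Y$ clipped to $[-K,K]$, where $K=C\kappa\ell$. Then $\mathbb EX\bar Y\ge0.9$. Put $\Omega=(Y_--K)_++(Z_--K)_+$. We claim that
$$XY\ge X\bar Y-|X|\Omega.\tag{10}$$
This is immediate unless $Y>K$ and $X<0$. In that case it follows from $Y\le Z_-$.

The Gaussian tails and the choice of $K$ give $\mathbb E\exp(c\Omega^2/\kappa^2)\le1+1/N$. Take $\nu=Cn^2\ell$. By Markov's inequality, $\widehat{\mathbb E}\Omega^2\le C\kappa^2\nu/N$ with probability at least $1-2e^{-\nu}$.

Apply (4) to $X\bar Y$, $X$ and $Y$. Since $\widehat{\mathbb E}X^2\le16$, inequality (10) gives
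$$\widehat{\operatorname{Cov}}(X,Y)\ge0.9-C\kappa\ell\sqrt{\nu/N}\ge\tfrac34,$$
except with probability $Ce^{-\nu}$. On the particles, $|X|$ and $|Y|$ are at most $C\kappa\rho^2$. A union bound over a net therefore proves the uniform claim.

*Step 2: contraction.* The term $b^\top\xi$ is odd, so Step 1 and Lemma 2 give
$$\langle M,\hat B\rangle=\|M\|_F^2\,\widehat{\operatorname{Cov}}(X,Y)-\widehat{\operatorname{Cov}}(\xi^\top M\xi,\tfrac12|\xi|^2)\ge\tfrac12\|M\|_F^2-8\sqrt n\|M\|_F.$$
The right side is at least $\frac14\|M\|_F^2-64n$. Let $y=\operatorname{tr}M/n$. While the flow is in $\Theta$, we get $\dot y\le64-y^2/4$ whenever $y\ge16$. By comparison, $y\le16+4/t$ and $y\le\max(R,16)$.

*Step 3: the flow stays in $\Theta$.* Write $u(\xi)=u(0)+b_0^\top\xi+r(\xi)$, where $b_0=L^\top\nabla U(\mu)$ and $|r|\le\kappa s|\xi|^2/2$. Then
$$\tfrac d{dt}U(\mu)=-\widehat{\mathbb E}\big[(b_0^\top\xi)^2+(b_0^\top\xi)r\big]\le\tfrac14\widehat{\mathbb E}r^2\le\kappa^2s^2\rho^4.$$
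Step 2 gives $s\le16nR$, and (2) gives $|\mu_0|^2\le2R$. By strong convexity of $U$, it follows that $|\mu_t|\le e^{C\ell}$ for $t\le R$, with $C$ independent of $C_1$. For large $C_1$, the flow cannot leave $\Theta$ by time $R$. ∎

The optimal Gaussian has $\operatorname{tr}(\Lambda\Sigma_*)\ge n/\kappa$. So by time $1$, the spread of the particles exceeds the optimal spread by a factor of at most $20\kappa$, whatever the initial ratio was. Theorem 6 makes no claim about accuracy, which we treat next.

## 5 Global Convergence with Transported Particles

The trajectory depends on the sample. We therefore bound the error of $\widehat{\mathcal S}$ over all states that the trajectory could visit. For a sufficiently large absolute constant $C_0$, set
$$\delta=C_0\sqrt{n^3\ell^3/N}.$$

**Lemma 7 (Uniform Accuracy of the Stein Estimator).** *Let $\delta\le1$. Let $\mathcal F$ be a union of at most four tame families of $C^1$ functions satisfying $|\nabla f(\xi)|\le\sqrt n+|\xi|$. With probability at least $1-\zeta$,*
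$$\sup_{f\in\mathcal F}|\widehat{\mathcal S}f-\mathcal Sf|\le\delta.$$

**Proof.** Work on the event of Lemma 2. If $|f-f'|\le(1+|\xi|^2)/N$, the Cauchy–Schwarz inequality bounds both $|\widehat{\mathcal S}(f-f')|$ and $|\mathcal S(f-f')|$ by $C\rho^2/N$. It is therefore enough to treat a net.

Fix $f$ in the net, and let $\pi$ be the projection onto the ball of radius $\rho$. The function $f\circ\pi$ agrees with $f$ on the particles, and
$$\|f-f\circ\pi\|_2\le2\big\||\xi|^2\mathbf 1_{|\xi|>\rho}\big\|_2\le C/N.$$
The function $\tilde f=(f\circ\pi-\mathbb Ef\circ\pi)/(2\rho)$ is centered and $1$-Lipschitz. Write $\tilde f=f_1+f_2$, where $f_1$ is $\tilde f$ clipped at $\pm4\sqrt\ell$. Then $f_2$ is $1$-Lipschitz and $\mathbb Ef_2^2\le C/N$.

Let $\nu=Cn^2\ell$. Apply (4) to $Pf_1$, with $P$ in a $\frac12$-net of the unit sphere of polynomials of degree at most two. This gives, for all polynomials $P$ of degree at most two,
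$$|(\widehat{\mathbb E}-\mathbb E)Pf_1|\le C\sqrt{\ell\nu/N}\,\|P\|_2.$$

Next, $(\sum_if_2(\xi_i)^2)^{1/2}$ is a $1$-Lipschitz function of the whole sample, with mean at most $C$. Hence $\widehat{\mathbb E}f_2^2\le C\nu/N$ with probability at least $1-2e^{-\nu}$. By Lemma 2 and the Cauchy–Schwarz inequality, the last display then also holds for $f_2$, and so for $\tilde f$.

Use it with $P=P_a$ and with $P=1$, and note that $|\widehat{\mathbb E}P_a|\le\sqrt8|a|$. We obtain $|\widehat{\mathcal S}\tilde f-\mathcal S\tilde f|\le C\sqrt{\ell\nu/N}$. Multiplying by $2\rho\le10\sqrt{n\ell}$ gives the stated bound. The choice of $\nu$ makes the total failure probability over both nets at most $\zeta/2$. ∎

**Theorem 8 (Global Convergence).** *Let Assumption 1 hold, and suppose $\delta\le10^{-4}\kappa^{-2}$. With probability at least $1-\zeta$, the following statements hold for every initialization satisfying Assumption 2.*

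1. *The flow (3) exists for all $t\ge0$, and*
$$\Delta_t\le128\,\kappa(\kappa-1)^2\delta^2+R^Ce^{-t/(72\kappa^2)}.\tag{11}$$
2. *If $h_0\le1/(100\kappa)$, the $j$th iterate of Algorithm 1 satisfies (11) with $t=jh_0$.*
3. *Every particle of the flow (3) converges exponentially fast to a limit.*

**Proof.** Use normalized coordinates. Put $\eta=\kappa-1$, $\beta=4\eta\delta$ and $\Theta=\{|\mu|^2\le4R,\ \|L\|^2\le2R\}$.

*Step 1: estimation errors on $\Theta$.* Let $U_1=(U-\frac12|\cdot|^2)/\eta$, with $U_1=0$ if $\eta=0$. Then $0\preceq\nabla^2U_1\preceq I$. Define
$$r(\xi)=U_1(\mu+L\xi)-U_1(\mu)-\nabla U_1(\mu)^\top L\xi,\qquad\psi(\xi)=\nabla u(\xi)^\top(m+A\xi).$$
Apply Lemma 7 to the following families, in which $A$ is symmetric:

- $\sqrt n\,a^\top\xi$, for $|a|\le1$;
- $\frac12\xi^\top A\xi$, for $\|A\|\le1$;
- $r/(1+s)$, for $(\mu,L)\in\Theta$;
- $\psi/(5\kappa)$, for $(\mu,L)\in\Theta$ with $|b|\le1$ and $s\le2$, and for $|m|^2+2\|A\|_F^2\le1$.

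They are tame because $\nabla U$ and $\nabla U_1$ are Lipschitz. The gradient bound is immediate for the first three. For the last, use $\nabla\psi=\nabla^2u\,(m+A\xi)+A\nabla u$ and $|\nabla u|\le1+2\kappa(\sqrt n+|\xi|)$.

With $b_0=L^\top\nabla U(\mu)$, we have
$$v=\text{const}+b_0^\top\xi+\tfrac12\xi^\top(M-I)\xi+\eta r.$$
Moreover, $|b_0-b|\le\eta s\sqrt n$, $\|M-I-B\|\le\eta s$ and $s\le1+\|B\|$. Therefore
$$|\hat g-g|\le\delta\Big(\tfrac{|b_0|}{\sqrt n}+\|M-I\|+\eta(1+s)\Big)\le\delta(6\kappa|g|+4\eta)\le\tfrac12|g|+\beta.\tag{12}$$
The linear term does not contribute to $\hat B$, so also
$$\|\hat B-B\|\le2\kappa\delta(1+s)\le(1+s)/100.\tag{13}$$

*Step 2: inequalities shared by the flow and the algorithm.* Let $w=1+\|\hat B\|$. By (1) and (13),
$$(1+s)/3\le w\le3\kappa(1+s).$$
For Algorithm 1, put $\tau=jh_0$, and let $\mathsf D$ be the forward difference divided by $h_0$. Its step satisfies $h\kappa(1+s)\le0.03$. For the flow, put $d\tau=w\,dt$, $\mathsf D=d/d\tau$ and $h=0$. On $\Theta$, we claim that
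$$w\,\mathsf D\Delta\le-\tfrac14|g|^2+\beta^2,\tag{14}$$
$$w\,\mathsf Ds\le s\big(1-s+\tfrac{1+s}{20}\big),\qquad w\,\mathsf D\sigma\ge\sigma\big(1-\kappa\sigma-\tfrac{1+s}{20}\big),\qquad\mathsf D\sigma\ge-\sigma.\tag{15}$$
For the flow, these hold for almost every $\tau$.

Apply Lemma 1 with $m=-h\hat b$ and $A=-h\hat B/2$, or use $\dot F=-\langle g,\hat g\rangle$. Since $h(\kappa s+1)\le1$, we obtain
$$w\,\mathsf D\Delta\le-\langle g,\hat g\rangle+\tfrac12|\hat g|^2=-\tfrac12|g|^2+\tfrac12|\hat g-g|^2.$$
Together with (12), this proves (14).

For the covariance, $w\,\mathsf D\Sigma=-L(\hat B-\frac h4\hat B^2)L^\top$. The matrix in parentheses is within $(1+s)/20$ of $B$. By (1),
$$\big(1-\tfrac{1+s}{20}\big)\Sigma-\kappa\Sigma^2\preceq w\,\mathsf D\Sigma\preceq\big(1+\tfrac{1+s}{20}\big)\Sigma-\Sigma^2.$$
This gives the first two inequalities in (15). In the discrete case, we use that the resulting bounds on the next covariance are polynomials in $\Sigma$ that are increasing on $[0,s]$. The third inequality follows from $\|\hat B\|\le w$.

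*Step 3: confinement.* By (1),
$$|g|\le\tfrac14\quad\Longrightarrow\quad\|B\|\le\tfrac12,\quad s\le\tfrac32,\quad\sigma\ge\tfrac1{2\kappa}.\tag{16}$$
By (14), $\Delta$ can increase only when $|g|<2\beta$. In that case (2) and (16) give $\Delta\le8\kappa\beta^2$, and one step adds at most $\beta^2$. Since $9\kappa\beta^2\le1$, we always have $\Delta\le R$, and so $|\mu|^2\le2R$.

By (15), $\mathsf Ds\le-s/(12\kappa)$ when $s\ge2$, and the set $\{s\le2\}$ is invariant. Hence $s\le R$. The trajectory stays in a compact subset of the interior of $\Theta$, so the flow exists for all time.

*Step 4: rate.* We have $s\le2$ after a time $\tau_1\le C\kappa\log R$. At that time, $\sigma\ge R^{-1}e^{-2\tau_1}$. From then on $w\le9\kappa$. By (15), $\mathsf D\sigma\ge\sigma/(27\kappa)$ while $\sigma\le1/(2\kappa)$, and the set $\{\sigma\ge1/(2\kappa)\}$ is invariant. This set is therefore reached by a time $\tau_2\le C\kappa^2\log R$.

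After $\tau_2$, inequalities (2) and (14) give
$$w\,\mathsf D\Delta\le-\frac{\Delta-8\kappa\beta^2}{8\kappa}.$$
Hence $\Delta\le8\kappa\beta^2+Re^{-(\tau-\tau_2)/(72\kappa^2)}$. This also holds before $\tau_2$, because $\Delta\le R$. For the flow, $\tau\ge t$. Statements 1 and 2 follow.

*Step 5: convergence of the particles.* Let $\gamma=1/(4\sqrt\kappa)$, and note that $\beta\le\gamma/100$. Take $m=\hat b$ and $A=\hat B/2$, so that $|\hat g|^2=|m|^2+2\|A\|_F^2$. Along the flow, $\partial_tv=-\psi$, and hence $d\hat g/dt=-\widehat{\mathcal S}\psi$. Gaussian integration by parts gives
$$\langle\hat g,\mathcal S\psi\rangle=\mathbb E\big[(m+A\xi)^\top\nabla^2u\,(m+A\xi)\big]+m^\top Ab+\operatorname{tr}\big(A^2(I+B)\big).$$
If $|g|\le\gamma$, then by (16) this is at least
$$\frac{|m|^2}{2\kappa}-\gamma|m|\|A\|_F+\frac12\|A\|_F^2\ge\frac{|\hat g|^2}{8\kappa}.$$
Step 1 gives $|\widehat{\mathcal S}\psi-\mathcal S\psi|\le5\kappa\delta|\hat g|\le|\hat g|/(16\kappa)$. Thus
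$$\tfrac d{dt}|\hat g|^2\le-|\hat g|^2/(8\kappa)\quad\text{while }|g|\le\gamma.\tag{17}$$

Since $\Delta\ge0$, inequality (14) forces $|g|\le\gamma/4$ at some time. At that time, $|\hat g|\le0.4\gamma$ by (12). While (17) applies, (12) gives $|g|\le2|\hat g|+2\beta\le0.82\gamma$. So (17) applies at all later times. The velocities in (3) therefore decay exponentially, which proves statement 3. ∎

For $\varepsilon\le1$, a gap of $\varepsilon$ is thus reached with $N=\widetilde O(\kappa^4n^3/\varepsilon)$ pairs and $O(\kappa^3\log(R/\varepsilon))$ steps. For fixed $\kappa$, the total is $\widetilde O(n^3/\varepsilon)$ evaluations of $U$. We show next that resampling, adaptivity or a different estimator can improve this only by logarithmic factors.

## 6 Optimality among Derivative-Free Methods

### 6.1 A Lower Bound for All Methods

We hide a quadratic form under a random polynomial of higher degree, so that each evaluation reveals one linear functional of a Gaussian vector. This reduction is classical in information-based complexity (Traub et al., 1988), and Zhou and Suzuki (2026) use it for sampling. The trace estimate (19) is in the spirit of Vybíral (2020).

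**Theorem 9 (Evaluation Lower Bound).** *For every $a>0$, there are $c_a,n_a>0$ with the following property. Let $n\ge n_a$ and $n^{-a}\le\varepsilon\le1$. Suppose a randomized algorithm makes at most $Q$ adaptive evaluations of $U$. Suppose also that it returns a Gaussian with $\Delta\le\varepsilon$, with probability at least $2/3$, whenever $0.99I\preceq\nabla^2U\preceq1.01I$. Then $Q\ge c_an^3/\varepsilon$.*

**Proof.** Constants in this proof may depend on $a$.

*Step 1: a random potential.* Let $k=\lceil a\rceil+2$ and $d=n(n+1)/2-1$. Let $T$ be a tensor of order $2k+2$ on $\mathbb R^n$ with independent standard Gaussian entries. Let $A$ be an independent traceless symmetric matrix whose $d$ orthonormal coordinates are independent $\mathcal N(0,\vartheta^2)$, where
$$\vartheta\sqrt d=60\sqrt\varepsilon/c_0.$$
The constant $c_0\le1$ is chosen below. Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Set $U=\frac12|x|^2+W$, where
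$$W(x)=c_0\,\chi\Big(\frac{|x|^2}n\Big)\Big[n^{-k-1/2}\langle T,x^{\otimes(2k+2)}\rangle+\Big(\frac{|x|^2}n\Big)^kx^\top Ax\Big].$$

With probability $1-o(1)$, we have $\|A\|\le1$ and $\|A\|_F\le2\vartheta\sqrt d$. A union bound over nets of the sphere shows that, with probability $1-o(1)$, the multilinear norm of $T$ is at most $C\sqrt n$. On $|x|^2\le3n$, the bracket, its gradient and its Hessian are then $O(n)$, $O(\sqrt n)$ and $O(1)$. Thus $\|\nabla^2W\|\le Cc_0$. We fix $c_0$ so that this is at most $0.01$.

By Stein's identity and rotation invariance,
$$\mathbb E\nabla^2W(\xi)=c_0(2\alpha A+Z),\qquad\alpha=\frac{\mathbb E\big[\chi(|\xi|^2/n)(|\xi|^2/n)^k|\xi|^4\big]}{n(n+2)}\to1,$$
where $Z$ is the contribution of $T$. Let $\xi'$ be an independent copy of $\xi$, and let $\chi,\chi'$ denote the two cutoffs. Averaging over $T$ gives
$$\mathbb E_T\|Z\|_F^2=n^{-2k-1}\,\mathbb E\big[\chi\chi'\,\langle\xi\xi^\top-I,\xi'\xi'^\top-I\rangle(\xi^\top\xi')^{2k+2}\big]\le Cn^{1-k}\le C\varepsilon/n.$$
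So $\|Z\|_F\le\sqrt\varepsilon$ with probability $1-o(1)$. Let $\mathcal G$ be the intersection of these events.

*Step 2: an accurate output estimates $A$.* Work on $\mathcal G$. Since $U$ is even, $\mu_*=0$. The matrix $S=\Sigma_*^{1/2}$ satisfies $S^{-2}=\mathbb E\nabla^2U(S\xi)$, so $\|S^{-1}-I\|\le0.01$. It also satisfies
$$S-S^{-1}+\operatorname{sym}\mathbb E[\nabla W(S\xi)\xi^\top]=0.$$
Put $X=S-I$. Then $S-S^{-1}=2X+X(S^{-1}-I)$. By Bessel's inequality, replacing $\nabla W(S\xi)$ by $\nabla W(\xi)$ changes the expectation by at most $0.01\|X\|_F$ in Frobenius norm. Hence
$$\|X+c_0(\alpha A+Z/2)\|_F\le0.01\|X\|_F.$$

Let $\widehat S$ be the symmetric square root of the output covariance. If $\Delta\le\varepsilon$, strong convexity gives $\|\widehat S-S\|_F\le2\sqrt\varepsilon$. For large $n$ we have $\alpha\ge\frac12$, and the estimate $\widehat A=(I-\widehat S)/(c_0\alpha)$ satisfies
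$$\|\widehat A-A\|_F\le\frac{\|A\|_F}{99}+\frac{6\sqrt\varepsilon}{c_0}\le\frac{\vartheta\sqrt d}8.\tag{18}$$
So (18) holds with probability at least $2/3-o(1)$.

*Step 3: few evaluations cannot estimate $A$.* Let $\{e_\iota\}$ be an orthonormal basis of $(\mathbb R^n)^{\otimes k}$, and put $\mathcal J(A)=\sum_\iota e_\iota\otimes e_\iota\otimes A$. The value $U(x)$ is determined by $x$ and by
$$\langle T+\sqrt n\,\mathcal J(A),\ x^{\otimes(2k+2)}\rangle.$$
We reveal this number at each query and fix the random seed. We do not condition on $\mathcal G$. Outside $\mathcal G$, we stop the algorithm after $Q$ queries and allow any output.

Each query point is determined by the earlier answers. By induction, the conditional law of the Gaussian vector $(T,A)$ is therefore the one obtained by treating the realized points $x_1,\dots,x_Q$ as fixed. Let $\Pi$ project onto $\operatorname{span}\{x_j^{\otimes(2k+2)}\}$. The conditional law of $A$ is Gaussian with precision $\vartheta^{-2}I+\Gamma$, where $\langle A,\Gamma A\rangle=n|\Pi\mathcal J(A)|^2$.

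Let $\Pi'$ project onto $\operatorname{span}\{x_j^{\otimes(k+2)}\}$. Then $\Pi\preceq I\otimes\Pi'$, where $I$ acts on the first $k$ factors. For an orthonormal basis $\{A_l\}$ of the traceless symmetric matrices, the tensors $e_\iota\otimes A_l$ are orthonormal. Consequently,
$$\operatorname{tr}\Gamma\le n\sum_{\iota,l}|\Pi'(e_\iota\otimes A_l)|^2\le n\operatorname{tr}\Pi'\le nQ.\tag{19}$$

Suppose $nQ\le d/(2\vartheta^2)$. Then at least $d/2$ eigenvalues of the conditional covariance are at least $\vartheta^2/2$. A ball has the largest Gaussian measure when it is centered at the mean. So (18) has probability at most $\mathbb P(\chi^2_{\lceil d/2\rceil}\le d/32)=o(1)$, where $\chi^2_j$ denotes a chi-squared variable with $j$ degrees of freedom. This contradicts Step 2. Hence
$$Q>\frac d{2n\vartheta^2}=\frac{c_0^2d^2}{7200\,n\varepsilon}\ge c_a\frac{n^3}\varepsilon.\qquad∎$$

### 6.2 Gauss–Hermite Particles

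Now replace $\widehat{\mathbb E}$ in (3) by a weighted product rule with $p$ nodes per axis, such as the Gauss–Hermite rule. The fooling-function method of Bakhvalov (1959) shows that this choice is far less efficient in the worst case.

**Proposition 10 (Failure of Product Rules).** *For every product rule with $p^n$ nodes, there is a problem with $\kappa=2$ and prior $\mathcal N(0,I)$ for which the flow started at $(0,I)$ is stationary and has $\Delta\ge cn/p^4$. A guarantee of accuracy $\varepsilon$ therefore requires at least $(cn/\varepsilon)^{n/4}$ particles.*

**Proof.** The one-dimensional nodes cut $[2,3]$ into at most $p+1$ intervals, of lengths $d_j$. On each interval, place a rescaled copy of a fixed nonnegative smooth bump, with height $cd_j^2$. The sum $\varphi$ vanishes at every node and satisfies $|\varphi''|\le\frac13$. Also $\int\varphi\ge c\sum_jd_j^3\ge c/p^2$.

Take $U(x)=\frac12|x|^2+\sum_i\varphi(x_i)$. At $(0,I)$, the function $v$ is constant on the nodes, so the flow does not move. However, $B=\omega I$, where $\omega=\mathbb E[(y^2-1)\varphi(y)]\ge c/p^2$ for $y\sim\mathcal N(0,1)$. Lemma 1, with $\kappa s=\frac43$, $m=0$ and $A=-B/4$, gives $\Delta\ge\|B\|_F^2/8=n\omega^2/8$. ∎

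## 7 Conclusions

The derivative-free Gaussian Fisher–Rao flow avoids degeneracy with polynomially many particles and no resampling. In linear Gaussian problems, degeneracy is equivalent to an ellipsoid fit and disappears at $n^2/4$ pairs. Under bounded nonlinearity, nearly quadratically many pairs still suffice for contraction. With $\widetilde O(n^3/\varepsilon)$ pairs, the particles converge to an $\varepsilon$-optimal Gaussian. At inverse-polynomial accuracy, no derivative-free method improves on the resulting number of evaluations by more than logarithmic factors.

These results concern one Gaussian component and strongly log-concave posteriors. Accuracy is measured against the best Gaussian approximation, and we have not optimized the powers of $\kappa$. The sharp degeneracy constant for nonlinear measurements remains open, as does the particle complexity of the mixture flow.
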